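# A Short Proof of the Regret Bounds for Exploration-free Multi-group Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-group mean estimation, a budget of $T$ samples is divided among groups with unknown variances. Wei, Zhong and Li (2025) give an exploration-free adaptive algorithm and bound its regret by $O(T^{-3/2}\sqrt{\log T})$ for the maximum norm and by $O(T^{-2}\log T)$ for finite $p$-norms. We make three points about this theorem. First, it has a short proof, common to all norms, whose only probabilistic tools are the inequalities of Chernoff, Bernstein and Doob. Second, this proof removes the logarithms, so the original bounds follow with their stated constants. Third, the length of the algorithm's initial phase, which its pseudocode leaves open, needs a mild condition. We give rules that meet the condition and show that the theorem is false without it.

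## 1 Introduction

Multi-group mean estimation asks how to share a sampling budget among several populations so that all their means are estimated well. The best allocation is an explicit function of the unknown variances, and it gives every group a constant fraction of the budget. Wei, Zhong and Li (2025), cited below as WZL, take advantage of this fact. Their adaptive algorithm first collects samples that the best allocation would also collect. It then estimates the variances and spends the remaining budget accordingly. Its regret bound, Theorem 4.1 of WZL, is the subject of this paper.

The original analysis uses confidence intervals twice: to locate the stopping times, and to bound the error of the final variance estimates. The second use produces the logarithms and much of the computation. We use the intervals only to locate the stopping times and the estimates up to constant factors, and we bound the final error in mean square. Since this gains a logarithmic factor, no leading constant has to be computed.

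**Literature Review.** The maximum-norm problem goes back to Antos et al. (2010) and Carpentier et al. (2011). Aznag et al. (2023) introduce the $p$-norm objective. Aznag et al. (2025) analyze a different algorithm, Variance-UCB, by a fixed-point argument and obtain the same logarithmic factors as WZL. Aznag et al. (2026) prove general lower bounds for the maximum norm. Appendix A gives the sources of the techniques we use.

**Contributions.** First, we reprove the theorem of WZL without any of their lemmas. The proof needs no Hanson–Wright inequality, no third-order expansion of the objective, no search for worst-case estimates, and no convergence rate for the stopping times. Second, we obtain the stronger rates $O(T^{-3/2})$ and $O(T^{-2})$, for both their adaptive and their non-adaptive algorithm. Third, we make explicit a condition on the initial phase. It replaces a margin assumed inside the original proof, and we show that it cannot be dropped.

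## 2 Problem Setup

There are $K\ge2$ arms (with one arm the regret is zero). The $i$-th pull of arm $k$ returns $X_{k,i}$. These variables are independent, and those of arm $k$ have a common law with mean $\mu_k$ and variance $\sigma_k^2$. The assumption on the laws is that of WZL.

**Assumption 2.1.** We have $\sigma_{\min}:=\min_k\sigma_k>0$. For a known $\sigma$, we have $\mathbb E\,e^{t(X_{k,i}-\mu_k)}\le e^{t^2\sigma^2/2}$ for all $k$ and all real $t$.

In particular $\sigma_k\le\sigma$. For $0<p\le\infty$, the cost of an allocation $\boldsymbol n=(n_1,\dots,n_K)$ is
$$R_p(\boldsymbol n)=\big\|(\sigma_k^2/n_k)_{k=1}^K\big\|_p .$$
Put $q=2p/(p+1)$, with $q=2$ for $p=\infty$, and define
$$\Sigma_a=\sum_k\sigma_k^a,\qquad \lambda_k^*=\sigma_k^q/\Sigma_q,\qquad \boldsymbol n^*=T\boldsymbol\lambda^* .$$
The following fact is standard.

**Proposition 2.2.** *The vector $\boldsymbol n^*$ minimizes $R_p$ among positive real vectors with sum $T$.*

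The regret of an algorithm with final counts $\boldsymbol N$ is $\mathbb E[R_p(\boldsymbol N)-R_p(\boldsymbol n^*)]$. As in WZL, the instance and $p$ are fixed while $T\to\infty$. Constants, including those in $O(\cdot)$, are nonrandom and independent of $T$.

### 2.1 Concentration of the sample variance

Let $\hat\sigma_{k,n}^2$ be the unbiased sample variance of $X_{k,1},\dots,X_{k,n}$. We use the confidence radii of WZL (Corollary B.6 and Appendix C.2):
$$\varepsilon_n^\pm=4\sigma^2\,\frac{1+\sqrt{n-1}}{\sqrt n}\sqrt{\frac{2L}{n-1}}+\frac{c_\pm\sigma^2L}{n},\qquad c_+=6,\quad c_-=\frac{13}{3}.$$
Here $L=2\log T$ for $p=\infty$, and $L=\frac52\log T$ for finite $p$. The confidence bounds are
$$\mathrm{LCB}_{k,n}=\max\{\hat\sigma^2_{k,n}-\varepsilon_n^+,0\},\qquad \mathrm{UCB}_{k,n}=\hat\sigma^2_{k,n}+\varepsilon_n^- .$$

**Lemma 2.3.** *For $T\ge3$ there are an event $G$ with $\mathbb P(G^c)\le4KT^{-2}$ and a random variable $M$ with $\mathbb EM^2=O(T)$ such that, on $G$, for all $k$ and $2\le n\le T$,*

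*(a) $\mathrm{LCB}_{k,n}\le\sigma_k^2\le\mathrm{UCB}_{k,n}$;*

*(b) $|\hat\sigma_{k,n}^2-\sigma_k^2|\le M/(n-1)$.*

Part (b) holds for all $n$ at once, so it applies at data-dependent sample sizes. The failure probability is smaller than the one used in WZL, which allows a trivial bound on the regret outside $G$.

## 3 Plug-in Allocation and the Non-adaptive Case

Both algorithms of WZL finish with the same step.

> **Algorithm 1: Plug-in allocation**
>
> **Input:** the horizon $T$ and $\tau_k\ge2$ observations of each arm $k$, where $\sum_k\tau_k\le T$.
>
> 1. Compute $\hat\lambda_k=\hat\sigma_{k,\tau_k}^q\big/\sum_j\hat\sigma_{j,\tau_j}^q$. If all estimates vanish, use $1/K$.
> 2. Until $T$ pulls have been made in total, pull any arm $k$ whose count is below $T\hat\lambda_k$.

Such an arm exists as long as budget remains. If the numbers $T\hat\lambda_k-\tau_k$ are nonnegative integers, as WZL take them to be, the final counts are exactly $T\hat\lambda_k$. In all other cases, our results hold however the choices in Step 2 are made.

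### 3.1 Analysis of Algorithm 1

**Theorem 3.1.** *Let $\tau_1,\dots,\tau_K$ depend on the data in any way. Suppose that for some constant $c>0$, with probability $1-O(T^{-2})$,*
$$cT\le\tau_k\le n_k^*+1\quad\text{for all }k. \tag{1}$$
*Then the regret of Algorithm 1 is $O(T^{-3/2})$ for $p=\infty$ and $O(T^{-2})$ for finite $p$.*

WZL remark after their Theorem 4.1 that two such bounds on the counts suffice for their rates. Theorem 3.1 proves this remark without the logarithms.

It also settles the non-adaptive case. Given a known bound $0<\underline\sigma\le\sigma_{\min}$, WZL take every $\tau_k$ to be the integer part of $T\underline\sigma^q/(\underline\sigma^q+(K-1)\sigma^q)$. This choice satisfies (1) for large $T$, so their Theorems 3.1 and 3.2 follow.

## 4 General Case

When no lower bound on the variances is known, the counts $\tau_k$ are found from the data. The following is Algorithm 2 of WZL with rounding made explicit.

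> **Algorithm 2: Adaptive allocation**
>
> **Phase 1.** Pull every arm $n_0\ge2$ times, with $n_0$ chosen so that $\min_k\mathrm{LCB}_{k,n_0}>0$. The length $n_0$ is capped at $T/K$.
>
> **Phase 2.** At the current counts $n_1,\dots,n_K$, compute the targets
> $$t_k=T\,\frac{\mathrm{LCB}_{k,n_k}^{q/2}}{\mathrm{LCB}_{k,n_k}^{q/2}+\sum_{j\ne k}\mathrm{UCB}_{j,n_j}^{q/2}} .$$
> Raise every count $n_k<t_k$ to $\lceil t_k\rceil$ and recompute. Stop when no count is below its target, or when the budget runs out. Call the resulting counts $\tau_k$.
>
> **Phase 3.** Run Algorithm 1.

The length $n_0$ still has to be specified. The pseudocode of WZL writes it as $O(1)$, but the radii grow with $T$, so $n_0$ must grow too. Their analysis assumes a margin $\varepsilon^+_{\tau_k}+\varepsilon^-_{\tau_k}\le\sigma_k^2/m$ with $m>1$, and uses it to keep the lower confidence bounds away from zero (proof of their Lemma C.4). For us, a vanishing margin in Phase 1 is enough.

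**Definition 4.1.** A rule for $n_0$ is *admissible* if, with probability $1-O(T^{-2})$,
$$n_0\le\min_kn_k^*\qquad\text{and}\qquad\min_k\mathrm{LCB}_{k,n_0}\ge T^{-1/2}. \tag{2}$$

This does not restrict the instance or require knowledge of it. On $G$ we have
$$\mathrm{LCB}_{k,n}\ge\sigma_k^2-\varepsilon_n^+-\varepsilon_n^-\ge\sigma_{\min}^2/2$$
once $n\ge C\log T$, for a suitable constant $C$. Hence both of the following rules are admissible on every instance:

- stop at the first $n\ge\log^2T$ at which all LCBs are positive;
- stop at the first $n\ge2$ at which all LCBs are at least $T^{-1/2}$.

**Lemma 4.2.** *For large $T$, if $G$ and (2) hold, then $n_k^*/2\le\tau_k\le n_k^*+1$ for all $k$.*

Together with Theorem 3.1, this gives the main result.

**Theorem 4.3.** *Under Assumption 2.1, Algorithm 2 with any admissible Phase 1 satisfies*
$$\mathbb E[R_p(\boldsymbol N)-R_p(\boldsymbol n^*)]=\begin{cases}O(T^{-3/2}),&p=\infty,\\ O(T^{-2}),&0<p<\infty.\end{cases}$$
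*In particular, for all large $T$ the regret is at most*
$$8\sigma^2\sqrt{\Sigma_2}\Big(\Sigma_{-1}+\frac{\Sigma_2}{\sigma_{\min}^3}-\frac2{\sigma_{\min}}\Big)T^{-3/2}\sqrt{\log T}\qquad(p=\infty), \tag{3}$$
$$40\sigma^4\,\frac{p^2(\Sigma_q)^{2/q}\,\Sigma_{-4}}{p+1}\,T^{-2}\log T\qquad(p<\infty). \tag{4}$$

Bounds (3) and (4) are those of Theorem 4.1 of WZL, with no remainder terms.

One might instead read Phase 1 as stopping at the first moment when all LCBs are positive. The next result, which is not used in the proof of Theorem 4.3, shows that both bounds are false under that reading.

**Proposition 4.4.** *Fix $0<p\le\infty$, and let $n_0$ be the first $n\ge2$ at which all LCBs are positive. There are a two-arm instance satisfying Assumption 2.1 and a constant $c>0$ such that the regret of Algorithm 2 is at least $c/(T\log^3T)$ for infinitely many $T$. The same holds if the search starts at $64\sigma^4\log T$, as in the experiments of WZL.*

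The reason is that a barely positive LCB gives a target below the current count. The arm then receives no samples in Phase 2, and its variance is estimated from only $O(\log T)$ observations.

## 5 Conclusion and Discussions

The regret bound rests on three facts. First, Phase 2 gives each arm a constant fraction of the budget without exceeding its optimal share. Second, at any such sample sizes the variance estimates have mean squared error $O(1/T)$. Third, near its minimizer the objective grows at most linearly for $p=\infty$ and at most quadratically for finite $p$. We have not treated the contextual model of WZL, or the variant of Algorithm 2 with narrower intervals for strictly subgaussian laws. Each would need its own version of Lemma 2.3.

## Appendix A: Related Work

### A.1 Variance Concentration

Splitting the sample variance into a sum of squares and a squared mean is standard. Fontaine et al. (2021) prove a subgaussian bound of the same order as Lemma 2.3(a), with different constants. The moment bound (5) below is classical; see Buldygin and Kozachenko (2000). Controlling a randomly indexed sum by a maximal inequality is the device behind the theorems of Anscombe (1952) and Rényi (1957).

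### A.2 Adaptive Allocation

The algorithms and the radii are due to WZL. Using the budget constraint to turn one-sided bounds on the counts into two-sided bounds is familiar from Antos et al. (2010) and Carpentier et al. (2011). Aznag et al. (2023) derive the faster rate for finite $p$ from the smoothness of the objective. Fontaine et al. (2021) presample each arm linearly often to stay in the region where the loss is smooth. Zhao (2023) studies multi-stage plug-in designs for two arms and $p=1$.

## Appendix B: Proof of Section 2

### B.1 Proof of Proposition 2.2

By homogeneity we may take $T=1$. For finite $p$, the function $R_p^p$ is convex, and its partial derivatives $-p\sigma_k^{2p}\lambda_k^{-p-1}$ are all equal at $\boldsymbol\lambda^*$. So $\boldsymbol\lambda^*$ is a minimizer on the simplex. For $p=\infty$, we have $R_\infty(\boldsymbol\lambda)\ge\sum_k\lambda_k(\sigma_k^2/\lambda_k)=\Sigma_2=R_\infty(\boldsymbol\lambda^*)$. ∎

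### B.2 Proof of Lemma 2.3

We use Bernstein's inequality in the following form (Boucheron et al. 2013, Theorem 2.10). If $Y_1,\dots,Y_n$ are independent and $\sum_i\mathbb E|Y_i|^j\le\frac{j!}2\nu b^{j-2}$ for all integers $j\ge2$, then for $x>0$,
$$\mathbb P\Big(\Big|\sum_i(Y_i-\mathbb EY_i)\Big|\ge\sqrt{2\nu x}+bx\Big)\le2e^{-x}.$$

Rescale so that $\sigma=1$. Write $\ell=\log T\ge1$ and $Z_{k,i}=X_{k,i}-\mu_k$. Apply the inequality $u^{2j}\le(2j/e)^{2j}e^u$, valid for $u\ge0$, to $u=\sqrt{2j}\,|Z_{k,i}|$. Since $\mathbb Ee^u\le2e^j$ and $j!\ge e(j/e)^j$, we get
$$\mathbb EZ_{k,i}^{2j}\le2(2j/e)^j\le2^jj!. \tag{5}$$
Put $A_{k,n}=\sum_{i\le n}(Z_{k,i}^2-\sigma_k^2)$ and $B_{k,n}=\frac1n\big(\sum_{i\le n}Z_{k,i}\big)^2$. Then
$$(n-1)(\hat\sigma_{k,n}^2-\sigma_k^2)=A_{k,n}+\sigma_k^2-B_{k,n}. \tag{6}$$

Let $G$ be the event that
$$|A_{k,n}|\le7\sqrt{n\ell}+6\ell\quad\text{and}\quad B_{k,n}\le6\ell\qquad\text{for all }k\text{ and }n\le T.$$
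For fixed $k$ and $n$, each inequality fails with probability at most $2T^{-3}$. For the first, use (5) and Bernstein's inequality with $\nu=8n$, $b=2$ and $x=3\ell$. For the second, use the Chernoff bound $\mathbb P(|\sum_{i\le n}Z_{k,i}|\ge y)\le2e^{-y^2/(2n)}$. Hence $\mathbb P(G^c)\le4KT^{-2}$.

*Part (a).* Since $L\ge2\ell$ and $\sqrt{n-1}\,(1+\sqrt{n-1})\ge n$, we have
$$(n-1)\varepsilon_n^\pm\ge8\sqrt{n\ell}+c_\pm\ell .$$
On $G$, the right side of (6) is at most $7\sqrt{n\ell}+6\ell+1\le(n-1)\varepsilon_n^+$. This proves the claim for the LCB.

For the UCB there are two cases. If $n\le64\ell$, then $\mathrm{UCB}_{k,n}\ge\varepsilon_n^-\ge1\ge\sigma_k^2$. If $n>64\ell$, the right side of (6) is at least
$$-7\sqrt{n\ell}-12\ell\ge-8\sqrt{n\ell}-4\ell\ge-(n-1)\varepsilon_n^- .$$

*Part (b).* By (6), the claim holds on $G$ with $M=6\ell+\max_k\max_{n\le T}|A_{k,n}|$. Each sequence $(A_{k,n})_n$ is a martingale, so Doob's $L^2$ inequality and (5) give
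$$\mathbb E\max_{n\le T}A_{k,n}^2\le4\,\mathbb EA_{k,T}^2\le32T .$$
Thus $\mathbb EM^2=O(T)$. ∎

## Appendix C: Proof of Section 3

### C.1 Proof of Theorem 3.1

Let $r=1$ for $p=\infty$ and $r=2$ for finite $p$. Decrease $c$ if necessary so that the compact convex set
$$D=\Big\{\boldsymbol\lambda:\ \sum_k\lambda_k=1,\ \min_k\lambda_k\ge c\Big\}$$
contains $\boldsymbol\lambda^*$. There is a constant $C$ such that
$$R_p(\boldsymbol\lambda)-R_p(\boldsymbol\lambda^*)\le C\|\boldsymbol\lambda-\boldsymbol\lambda^*\|_1^r\qquad(\boldsymbol\lambda\in D). \tag{7}$$
Indeed, $R_\infty$ is Lipschitz on $D$. For finite $p$, the function $R_p$ has bounded second derivatives on $D$, and its derivative along the simplex vanishes at the interior minimizer $\boldsymbol\lambda^*$.

Let $E$ be the event that $G$ and (1) both hold. On $E$, Step 2 of Algorithm 1 gives
$$N_k\le\max\{\tau_k,\,T\hat\lambda_k+1\}\le T\max\{\lambda_k^*,\hat\lambda_k\}+1 .$$
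Any two probability vectors satisfy $\|\boldsymbol x-\boldsymbol y\|_1=2\sum_k(x_k-y_k)_+$. Therefore
$$\|\boldsymbol N/T-\boldsymbol\lambda^*\|_1\le\|\hat{\boldsymbol\lambda}-\boldsymbol\lambda^*\|_1+2K/T. \tag{8}$$

Since $\tau_k\ge cT$, the radii $\varepsilon^\pm_{\tau_k}$ tend to zero uniformly on $E$. By Lemma 2.3(a), for large $T$ the vector $(\hat\sigma^2_{k,\tau_k})_k$ lies in the box $\prod_k[\sigma_k^2/2,\,2\sigma_k^2]$. The map $\boldsymbol x\mapsto(x_k^{q/2}/\sum_jx_j^{q/2})_k$ is Lipschitz on this box. So Lemma 2.3(b) gives
$$\|\hat{\boldsymbol\lambda}-\boldsymbol\lambda^*\|_1=O(M/T). \tag{9}$$

On $E$ we also have $\boldsymbol N/T\in D$. Homogeneity and (7)–(9) yield
$$R_p(\boldsymbol N)-R_p(\boldsymbol n^*)=\frac{R_p(\boldsymbol N/T)-R_p(\boldsymbol\lambda^*)}T=O\Big(\frac{(M+1)^r}{T^{1+r}}\Big).$$
Outside $E$, we use $R_p(\boldsymbol N)\le R_p(1,\dots,1)=O(1)$. Since $\mathbb E(M+1)^r=O(T^{r/2})$ and $\mathbb P(E^c)=O(T^{-2})$, the regret is $O(T^{-1-r/2})$. ∎

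## Appendix D: Proof of Section 4

### D.1 Proof of Lemma 4.2

A target increases with its LCB and decreases with the UCBs. By Lemma 2.3(a), every target for arm $k$ is therefore at most $n_k^*$. Since also $n_0\le n_k^*$, we get $\tau_k\le n_k^*+1$.

If the budget runs out in Phase 2, then $\tau_k=T-\sum_{j\ne k}\tau_j\ge n_k^*-K$, and we are done. Otherwise $\tau_k$ is at least every target computed for arm $k$. We use the first target and the last.

On $G$, all confidence bounds are at most $\sigma^2+\varepsilon_n^++\varepsilon_n^-\le C\log T$. By (2) and $q\le2$, the first target gives
$$\tau_k\ge\frac TK\Big(\frac{T^{-1/2}}{C\log T}\Big)^{q/2}\ge\frac{\sqrt T}{KC\log T}\qquad\text{for every }k.$$
Hence $\varepsilon_{\tau_k}^\pm=o(1)$, and both final confidence bounds of each arm $k$ equal $\sigma_k^2+o(1)$. The last target is then $(1-o(1))n_k^*$, so $\tau_k\ge n_k^*/2$ for large $T$. ∎

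### D.2 Proof of Theorem 4.3

By admissibility and Lemmas 2.3 and 4.2, condition (1) holds with $c=\min_k\lambda_k^*/2$ and probability $1-O(T^{-2})$. Theorem 3.1 gives the two rates.

The coefficient in (4) is positive. So is the coefficient in (3), because $\Sigma_{-1}$ and $\Sigma_2/\sigma_{\min}^3$ both exceed $1/\sigma_{\min}$. Since $\log T\to\infty$, both bounds hold for large $T$. ∎

### D.3 Proof of Proposition 4.4

Let arm 1 be uniform on $\{\pm\sqrt v\}$ and arm 2 uniform on $\{\pm1\}$, where $0<v<1/4$. Take $\sigma=1$. Below, $c$ denotes positive constants. Define
$$h_n(T)=\frac{n-1}n\,\varepsilon_n^+=4\sqrt{2L}\,\frac{\sqrt{n-1}+n-1}{n^{3/2}}+6L\,\frac{n-1}{n^2}.$$

*Choice of $v$.* As a function of $T\ge1$, $h_n$ is increasing, unbounded and concave, with $h_n(1)=0$. Its unit increments are thus at most $h_n(2)$. Both $h_n(2)$ and $h_n(n)$ tend to zero as $n\to\infty$. So for every $m$, the intervals
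$$\big(h_n(T),\,h_n(T)+T^{-2/q}\big),\qquad n\ge m\text{ even},\quad T\ge n\text{ an integer},$$
cover a dense open subset of $(0,1/4)$. By Baire's theorem, some $v$ lies in all these open sets. For this $v$ there are pairs $(n,T)$, with $T\ge n\to\infty$ and $n$ even, such that
$$0<v-h_n(T)<T^{-2/q}\le1/T.$$
We work with large pairs of this kind. Since $h_n(T)\to v$, we have $n=\Theta(\log T)$. Since $1>h_n(T)\ge8\sqrt{\log T/n}$, we also have $n>64\log T$.

*Phase 1 cannot stop before $n$.* Each of the three terms of $j^{1/4}h_j(T)$ decreases in $j$ for $j\ge5$. Hence, for $5\le j<n$,
$$h_j(T)\ge(1+1/n)^{1/4}(v-1/T)>v.$$
For $2\le j\le4$, we have $h_j(T)\to\infty$. Since $\hat\sigma_{1,j}^2\le vj/(j-1)$ always, it follows that $\mathrm{LCB}_{1,j}=0$ for all $j<n$.

*Arm 1 stalls.* Let $F$ be the event that $G$ holds and that the first $n$ observations of each arm sum to zero. Then
$$\mathbb P(F)\ge\binom n{n/2}^2 4^{-n}-8T^{-2}\ge c/n.$$
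On $F$ we have $\hat\sigma^2_{1,n}=s:=vn/(n-1)$, and
$$0<\mathrm{LCB}_{1,n}<2T^{-2/q},\qquad s\le\mathrm{UCB}_{1,n}\le2s\le1,\qquad\mathrm{LCB}_{2,n}\ge3/4.$$
So $n_0=n$. On $G$, every UCB of arm 2 is at least 1. Thus every target of arm 1 is at most 2, and $\tau_1=n$.

*Arm 2 receives too few samples.* On $F$, the first target of arm 2 is at least $3T/7$, and all its targets are at most $T/(1+s^{q/2})$. In particular $\hat\sigma^2_{2,\tau_2}\le\tau_2/(\tau_2-1)=1+O(1/T)$. Since $\lambda_2^*=1/(1+v^{q/2})$ and $s-v=v/(n-1)$, Phase 3 ends with
$$\frac{N_2}T\le\frac1{1+s^{q/2}}+O(1/T)\le\lambda_2^*-\frac cn .$$

For finite $p$, the function $x\mapsto R_p(1-x,x)^p$ is minimized at $\lambda_2^*$ and has second derivative at least $p(p+1)$. For $p=\infty$, we have $R_\infty(1-x,x)\ge1/x$, with equality at $\lambda_2^*$. In both cases,
$$R_p(\boldsymbol N)-R_p(\boldsymbol n^*)\ge\frac{c}{Tn^2}\qquad\text{on }F.$$
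This difference is always nonnegative by Proposition 2.2. The regret is therefore at least $c/(Tn^3)$, and $n=\Theta(\log T)$ completes the proof. ∎
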